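\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Metric convex extensions through the Krein--Milman theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance $d$ on the extreme points of a compact convex set $C$ gives rise to pseudo-distances $D_p$ on $C$, the metric envelopes of the $p$-th roots of the convex roofs of $d^p$. For stable $C$ and continuous $d$, and under a separation assumption, Borsoni proved that $D_p$ is a distance inducing the topology of $C$, and that it is geodesic if $p=1$ or if $d$ is geodesic. We give an elementary proof of the full theorem. It rests on one fact: the roof is the largest lower semicontinuous convex function lying below $d^p$ on pairs of extreme points. Neither the continuity of convex roofs nor the theory of Wasserstein spaces is used. The proof also shows that stability can be weakened to closedness of the set of extreme points.
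\end{abstract}

\noindent\textbf{Keywords.} convex roof, metric envelope, Krein--Milman theorem, folded Wasserstein distance, geodesic space

\smallskip

\noindent\textbf{MSC codes.} 46A55, 49Q22, 52A07, 54E35

\section*{Introduction}

The convex roof of a function on the extreme points of a convex set assigns to each point the least average of the function over its decompositions into extreme points. Applied to the $p$-th power of a distance $d$, it produces the Kantorovich cost between probability measures~\cite{SS}, and the separable transport cost of Beatty and Stilck Fran\c{c}a between density matrices~\cite{BSF}. On a general convex set $C$, the $p$-th root of this roof need not satisfy the triangle inequality. Borsoni~\cite{Bor} therefore introduced its metric envelope $D_p$, the \emph{folded Wasserstein} pseudo-distance. The main theorem of~\cite{Bor}, restated below as Theorem~\ref{thm:main}, describes the topology and the geodesic character of $(C,D_p)$ when $C$ is compact and stable.

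\medskip

\noindent The proof in~\cite{Bor} draws on two theories. For the topology, it shows that the roof is continuous, using results of Papadopoulou, O'Brien and Shirokov on stable convex sets~\cite{Pap,OB,Shi}, together with a metrizability theorem of Corson~\cite{Cor}. For geodesics with $p>1$, it identifies $(C,D_p)$ with a metric quotient of the Wasserstein space over the extreme points. It then invokes the existence of Wasserstein geodesics~\cite{Vil}, the length property of quotients and the Hopf--Rinow theorem~\cite{BBI}. The quotient description can also be made to yield the topology, but the work then falls to the theorem that Wasserstein distances metrize weak convergence. A later version~\cite{Bor2} adds, among other things, a Kantorovich--Rubinstein formula for $D_1$. We could not consult its section on $D_p$, so our comparisons of proofs refer to~\cite{Bor}.

\medskip

\noindent In this note we argue directly on $C$ and use neither theory. There are two steps. First, \emph{lower} semicontinuity of the roof is enough for the topology. It makes the balls of the roof closed, and the Krein--Milman theorem shows that finitely many small balls cover $C$. In a finite closed cover, the members containing a given point together form a neighborhood of it. Second, the maximality of the roof carries the existence of intermediate points from pairs of extreme points to all pairs. Every chain can then be cut in half, which gives midpoints. Besides elementary topology, we need only the Krein--Milman and Hahn--Banach theorems and the weak-$*$ compactness of probability measures on a compact space.

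\medskip

\noindent The ingredients have well-known sources. The maximality of the roof is classical, see~\cite[Theorem~2]{Shi}; we reprove it. Savar\'e and Sodini~\cite{SS} base Kantorovich duality on this viewpoint, and Miller~\cite{Mil} uses it in proving the triangle inequality for a separable quantum cost. The comparison inequalities of Proposition~\ref{prop:compare} are essentially those of~\cite{BSF,Bor}, and the use of line segments for $p=1$ comes from~\cite{Bor}. Our covering argument combines a device from the usual proof of Milman's converse to the Krein--Milman theorem~\cite[Theorem~3.25]{Rud} with the rounding of weights used to prove that Wasserstein spaces are separable~\cite[Theorem~6.18]{Vil}. The passage from midpoints to geodesics goes back to Menger, see~\cite[Theorem~2.4.16]{BBI}. Our contribution is to show that these suffice.

\medskip

\noindent\textbf{Structure of the article.} Section~\ref{sec:def} gives the definitions and states the theorem. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:app} discusses classical and quantum state spaces, and a non-stable set to which the theorem applies although the roof is discontinuous.

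\medskip

\noindent\textbf{Notation and terminology.} Vector spaces are real, locally convex and Hausdorff. We write $\Pc(Y)$ for the Radon probability measures on $Y$, and \emph{lsc} for lower semicontinuous. Convexity in several variables is always joint convexity. A \emph{pseudo-distance} satisfies the axioms of a distance, except that it may vanish at distinct points. A metric space $(M,\rho)$ is \emph{geodesic} if any $x,y\in M$ are joined by a path $\gamma:[0,1]\to M$ with $\rho(\gamma(s),\gamma(t))=|t-s|\,\rho(x,y)$ for all $s,t$.

\section{The roof of a distance and its metric envelope}\label{sec:def}

We recall the construction of~\cite{Bor}. Let $C$ be a nonempty compact convex subset of a vector space $X$, and let $E:=\Ext C$ be its set of extreme points, so that $\Ext(C\times C)=E\times E$. The topology inherited from $X$ is called \emph{natural}. The set $C$ is \emph{stable} if $(x,y)\mapsto(x+y)/2$ is an open map from $C\times C$ to $C$.

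\begin{definition}
Let $Y$ be a subset of a vector space $V$. A measure $\pi\in\Pc(Y)$ \emph{represents} $v\in V$ if $\int f\,\dd\pi=f(v)$ for all continuous linear forms $f$ on $V$.
\end{definition}

\begin{definition}[\cite{Bor}]
Let $d$ be a continuous distance on $E$ and $p\in[1,\infty)$. The \emph{convex roof} of $d^p$ is the function on $C\times C$ given by
\begin{equation}\label{eq:roof}
F_p(x,y):=\inf\Big\{\int d^p\,\dd\pi \;:\; \pi\in\Pc(E\times E)\text{ represents }(x,y)\Big\}.
\end{equation}
We set $d_{*p}:=F_p^{1/p}$. The \emph{metric envelope} of $d_{*p}$ is the infimum of the lengths of chains,
\begin{equation}\label{eq:chain}
D_p(x,y):=\inf\Big\{\sum_{j=0}^{n-1}d_{*p}(z_j,z_{j+1}) \;:\; n\geq1,\ z_j\in C,\ z_0=x,\ z_n=y\Big\}.
\end{equation}
\end{definition}

\noindent For stable $C$, the following statement is the main theorem of~\cite{Bor}.

\begin{theorem}\label{thm:main}
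Suppose that the compact convex set $C$ is stable, or only that $E$ is closed. Let $d$ be a distance on $E$, continuous on $E\times E$ for the natural topology, such that
\begin{equation}\label{eq:sep}
\text{the continuous affine maps $C\to\R$ that are $d$-Lipschitz on $E$ separate points of $C$.}
\end{equation}
Then the following hold for every $p\in[1,\infty)$.
\begin{enumerate}
\item[\textup{(i)}] $D_p$ is a distance on $C$, and $D_p\leq D_q$ for $p\leq q<\infty$.
\item[\textup{(ii)}] $D_p$ induces the natural topology. In particular $(C,D_p)$ is compact.
\item[\textup{(iii)}] If $p=1$, or if $(E,d)$ is geodesic, then $(C,D_p)$ is geodesic.
\item[\textup{(iv)}] $D_p\leq d$ on $E\times E$. Equality holds if $X$ is a normed space with its norm topology and $d(e,e')=\|e-e'\|$ for all $e,e'\in E$.
\end{enumerate}
\end{theorem}

\section{Properties of the metric envelope and proof of Theorem~\ref{thm:main}}\label{sec:proof}

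If $C$ is stable, then $E$ is closed~\cite{Pap}: indeed $C\setminus E$ is the image of the open set $\{(x,y):x\neq y\}$ under the midpoint map. This is our only use of stability. From now on $E$ is closed, hence compact, $d$ is a continuous distance on $E$, and $\Delta:=\max d$. Topological terms refer to the natural topology unless $D_p$ is mentioned.

We use the Krein--Milman theorem in the following form: a closed convex subset of a compact convex set that contains all its extreme points is the whole set. We also use the standard fact~\cite[Proposition~1.2]{Phe} that, for a compact subset $Y$ of a vector space,
\begin{equation}\label{eq:bary}
v\in\cconv Y\quad\Longleftrightarrow\quad\text{some }\pi\in\Pc(Y)\text{ represents }v.
\end{equation}
Indeed, a net of convex combinations converging to $v$ defines a net in $\Pc(Y)$, and any weak-$*$ cluster point represents $v$. Conversely, if $v$ is represented, then $f(v)\leq\max_Y f$ for all continuous linear $f$, so $v\in\cconv Y$ by Hahn--Banach.

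\medskip

\noindent The first proposition contains all that we need to know about the roof. Measures play no role in the rest of the proof.

\begin{proposition}\label{prop:roof}
The function $F_p$ is convex, lsc and symmetric, with values in $[0,\Delta^p]$. It vanishes on the diagonal, and $F_p\leq d^p$ on $E\times E$. For every convex lsc $G:C\times C\to\R$,
\begin{equation}\label{eq:max}
G\leq d^p\ \text{ on }E\times E\quad\Longrightarrow\quad G\leq F_p\ \text{ on }C\times C.
\end{equation}
\end{proposition}

\begin{proof}
The graph $Y:=\{(e,e',d(e,e')^p):e,e'\in E\}$ is homeomorphic to $E\times E$, and $\Gamma:=\cconv Y$ is a compact convex subset of $C\times C\times[0,\Delta^p]$. By Krein--Milman, $\Gamma$ projects onto $C\times C$, and $\{x:(x,x,0)\in\Gamma\}=C$. By~\eqref{eq:bary}, $(x,y,s)\in\Gamma$ if and only if $s=\int d^p\,\dd\pi$ for some $\pi\in\Pc(E\times E)$ representing $(x,y)$. Hence
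\[
F_p(x,y)=\min\{s:(x,y,s)\in\Gamma\}.
\]
This gives the convexity, the bounds and the vanishing on the diagonal. The set $\{F_p\leq c\}$ is the projection of the compact set $\Gamma\cap\{s\leq c\}$, so $F_p$ is lsc. It is symmetric because $d$ is. Finally, if $G\leq d^p$ on $E\times E$, the epigraph of $G$ is a closed convex set containing $Y$, hence $\Gamma$. This proves~\eqref{eq:max}.
\end{proof}

\begin{proposition}\label{prop:compare}
$D_p$ is a pseudo-distance, $D_p\leq d$ on $E\times E$, and $D_p\leq D_q$ for $p\leq q$. If $G$ is a continuous convex pseudo-distance on $C$ with $G\leq d$ on $E\times E$, then $G\leq D_p$.
\end{proposition}

\begin{proof}
Chains can be reversed and concatenated, and $D_p\leq d_{*p}$. So the first two claims follow from Proposition~\ref{prop:roof}. Applying~\eqref{eq:max} with exponent $q$ to the convex lsc function $F_p^{q/p}$ gives $d_{*p}\leq d_{*q}$, hence $D_p\leq D_q$. Lastly, $G\leq d_{*1}\leq d_{*p}$ by~\eqref{eq:max}, and the triangle inequality for $G$ along chains gives $G\leq D_p$.
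\end{proof}

\noindent We come to the topology.

\begin{proposition}\label{prop:top}
For every $x_0\in C$, we have $D_p(x,x_0)\to0$ as $x\to x_0$ in the natural topology.
\end{proposition}

\begin{proof}
Fix $\eps>0$. For $y\in C$ and $r>0$, the ball $B(y,r):=\{x\in C:F_p(x,y)\leq r\}$ is nonempty, compact and convex by Proposition~\ref{prop:roof}.

\smallskip

$\bullet$ \emph{Finitely many balls $B(y,2\eps)$ cover $C$.} Since $E$ is compact, $d$ is continuous and $F_p\leq d^p$ on $E\times E$, there are $e_1,\dots,e_m\in E$ such that the balls $B(e_i,\eps)$ cover $E$. The points
\[
x=\sum_{i=1}^m\lambda_ix_i,\qquad x_i\in B(e_i,\eps),\quad\lambda_i\geq0,\quad\sum_i\lambda_i=1,
\]
form a compact convex set containing $E$. By Krein--Milman, every $x\in C$ is of this form. Fix $\delta>0$ with $m\delta\Delta^p\leq\eps$. Given $x$, round each $\lambda_i$ down to an integer multiple $\kappa_i$ of $\delta$, and put
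\[
y:=\sum_i\kappa_ie_i+\Big(1-\sum_i\kappa_i\Big)e_1\in C.
\]
Only finitely many points $y$ arise in this way. Moreover
\[
(x,y)=\sum_i\kappa_i\,(x_i,e_i)+\sum_i(\lambda_i-\kappa_i)\,(x_i,e_1)
\]
is a convex combination, so $F_p(x,y)\leq\eps+m\delta\Delta^p\leq2\eps$.

\smallskip

$\bullet$ \emph{Conclusion.} Remove from $C$ the balls of this finite cover that miss $x_0$. What remains is an open neighborhood $U$ of $x_0$. Each $x\in U$ lies in a ball $B(y,2\eps)$ that also contains $x_0$, whence
\[
D_p(x,x_0)\leq d_{*p}(x,y)+d_{*p}(y,x_0)\leq2\,(2\eps)^{1/p}.\qedhere
\]
\end{proof}

\noindent For geodesics, we first show that one step of a chain can be split in any ratio at no extra cost.

\begin{proposition}\label{prop:cut}
Suppose that $p=1$ or that $(E,d)$ is geodesic. For all $x,y\in C$ and $t\in[0,1]$, there is $z\in C$ such that
\[
d_{*p}(x,z)\leq t\,d_{*p}(x,y)\qquad\text{and}\qquad d_{*p}(z,y)\leq(1-t)\,d_{*p}(x,y).
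\]
\end{proposition}

\begin{proof}
If $p=1$, take $z=(1-t)x+ty$ and apply the convexity of $F_1=d_{*1}$ to
\[
(x,z)=(1-t)(x,x)+t(x,y)\qquad\text{and}\qquad(z,y)=(1-t)(x,y)+t(y,y).
\]
Now let $(E,d)$ be geodesic. For $t=0$ or $t=1$, take $z=x$ or $z=y$. For $0<t<1$, set
\[
G(x,y):=\min_{z\in C}\ \max\Big\{\frac{F_p(x,z)}{t^p},\ \frac{F_p(z,y)}{(1-t)^p}\Big\}.
\]
The maximum is a convex lsc function of $(x,y,z)$ on the compact convex set $C^3$. Thus the minimum is attained and $G$ is convex. It is lsc because its sublevel sets are projections of compact sets. For $x,y\in E$, choosing $z$ at time $t$ on a $d$-geodesic from $x$ to $y$ shows that $G(x,y)\leq d(x,y)^p$. By~\eqref{eq:max}, $G\leq F_p$ everywhere, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) and (iv). Let $x_0\neq y_0$ in $C$. By~\eqref{eq:sep} and rescaling, some continuous affine $a$ is $1$-Lipschitz on $(E,d)$ and has $a(x_0)\neq a(y_0)$. Proposition~\ref{prop:compare} with $G(x,y)=|a(x)-a(y)|$ gives $D_p(x_0,y_0)>0$. In the norm case, the choice $G(x,y)=\|x-y\|$ gives $D_p\geq d$ on $E\times E$. The other assertions are stated in that proposition.

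\smallskip

(ii). By Proposition~\ref{prop:top}, the identity from $C$ to $(C,D_p)$ is continuous. The first space is compact and the second is Hausdorff by~(i), so it is a homeomorphism.

\smallskip

(iii). Let $x\neq y$, and take a chain $x=z_0,\dots,z_n=y$ of length $L>0$. Let $\ell_j$ be the length of its first $j$ steps. Choose $j<n$ and $t\in[0,1]$ with $L/2=(1-t)\ell_j+t\ell_{j+1}$. Splitting the step $(z_j,z_{j+1})$ by Proposition~\ref{prop:cut} gives a point $z$ with
\[
h(z):=\max\{D_p(x,z),D_p(z,y)\}\leq L/2.
\]
The chain was arbitrary, and $h$ attains its minimum on the compact space $(C,D_p)$. Hence $x$ and $y$ have a \emph{midpoint}, that is, a point $z$ with $h(z)\leq D_p(x,y)/2$. This is trivially true for $x=y$ as well.

Starting from $\gamma(0)=x$ and $\gamma(1)=y$ and inserting midpoints repeatedly, we define $\gamma$ on the dyadic rationals of $[0,1]$, with
\[
D_p(\gamma(s),\gamma(t))\leq|t-s|\,D_p(x,y).
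\]
Since $(C,D_p)$ is complete, $\gamma$ extends to $[0,1]$ with the same bound. For $s<t$, the triangle inequality along $x,\gamma(s),\gamma(t),y$ forces equality. So $\gamma$ is a geodesic.
\end{proof}

\section{Applications to classical, quantum and non-stable state spaces}\label{sec:app}

\subsection{Classical states: Wasserstein spaces}

Let $C=\Pc(M)$ with the weak-$*$ topology, where $(M,d)$ is a compact metric space. Then $E$ is the closed set of Dirac masses, which we identify with $M$. Assumption~\eqref{eq:sep} holds because Lipschitz functions are dense among continuous ones. The measures in~\eqref{eq:roof} are the couplings, so $d_{*p}$ is the Wasserstein distance $W_p$, and the triangle inequality for $W_p$ gives $D_p=W_p$. Theorem~\ref{thm:main} then says that $W_p$ metrizes weak convergence and is geodesic when $M$ is. These classical facts, which are inputs in~\cite{Bor}, are consequences of the proof above.

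\subsection{Quantum states: density matrices}

Let $C$ be the set of density matrices on $\mathbb{C}^n$. The set $E$ of pure states is a continuous image of the unit sphere, hence closed. If the continuous distance $d$ dominates a norm, then all linear forms are $d$-Lipschitz on $E$ and~\eqref{eq:sep} holds. Theorem~\ref{thm:main} applies, and $D_p$ dominates the same norm by Proposition~\ref{prop:compare}. This recovers the quantum theorem of~\cite{Bor} without using the stability of the set of density matrices.

\subsection{A non-stable set with a discontinuous roof}

In $\R^4$, let $y_\pm:=(1,0,0,\pm1)$ and
\[
E:=\{(\cos\theta,\sin\theta,\pm1,0):\theta\in\R\}\cup\{y_+,y_-\}.
\]
This compact set lies on a sphere, so it is the set of extreme points of its convex hull $C$. Theorem~\ref{thm:main} applies with the Euclidean distance $d$.

Put $x_\theta:=(\cos\theta,\sin\theta,0,0)$. For $0<\theta<2\pi$, the form $u\mapsto u_1\cos\theta+u_2\sin\theta$ attains its maximum over $C$ exactly on the segment with endpoints $(\cos\theta,\sin\theta,\pm1,0)$, which contains $x_\theta$. A measure on $E$ representing $x_\theta$ is therefore carried by these endpoints, both at distance at least $\sqrt2$ from $y_+$. Likewise, the form $u_4$ shows that only $\delta_{y_+}$ represents $y_+$. On the other hand $x_0=(y_++y_-)/2$. Thus
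\[
d_{*1}(x_\theta,y_+)\geq\sqrt2\quad(0<\theta<2\pi),\qquad d_{*1}(x_0,y_+)\leq\tfrac12\,d(y_-,y_+)=1.
\]
So the roof is discontinuous, although $D_1$ induces the natural topology. The set $C$ is not stable: the midpoints of the pairs in the open set $\{(u,v)\in C\times C:u_4>0\}$ include $x_0$ but no $x_\theta$ with $0<\theta<2\pi$.

\end{document}
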